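# Exact Constants For Estimation With Finite Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimation from an unlimited i.i.d. stream by a time-invariant machine with $S$ states. For the bias $p$ of a coin, the optimal mean squared error has been known up to a constant factor since 1986. We show that the minimax risk is $(1+o(1))/(6S)$, and that a risk curve $R(p)/S$ is asymptotically attainable if and only if $\int_0^1 p(1-p)/R(p)\,dp\le 1$. Samaniego's classical machine is therefore not minimax for squared error. We prove that it is nevertheless admissible, and exactly minimax for the normalized squared error, for every $S$. We also prove that deterministic machines cannot reach the constant $1/6$. Finally, we determine the local minimax constant of any smooth functional in a smooth model on a finite alphabet. It is governed by the $L^1$ norm of the influence function, in place of the classical $L^2$ norm.

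## I. Introduction

The finite-state machine is a basic model for learning when data are plentiful and memory is scarce. The work in [1] found the smallest error probability with which a time-invariant machine with $S$ states can test two simple hypotheses. Interest in the model has recently revived, and a survey is given in [2].

The problems studied in this model divide into testing and estimation. For testing, several sharp results are available. The work in [3] shows that deterministic machines can have a worse error exponent than randomized ones, and the work in [4] finds the exact exponent for adversarially chosen samples. Uniformity testing is studied in [5].

For estimation, the known bounds are sharp at best up to constant factors. The work in [6] proposed a machine that estimates the bias of a coin with mean squared error $p(1-p)/(S-1)$. It established local optimality among machines that move only between adjacent states, for $S\le 30$. The work in [7] used the Markov chain tree theorem to prove a lower bound of order $1/S$ for all machines, and conjectured that deterministic machines lose a factor $\log S$. This conjecture was refuted in [8] by a deterministic machine with risk $O(1/S)$. Entropy estimation is studied in [9], and the works in [10], [11] consider mean and entropy estimation when samples are also limited.

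The above works leave open whether the machine of [6] is exactly optimal, what the optimal constant is, and whether randomization helps at all to first order. They also provide no analogue of the classical efficiency bound. To our knowledge, none of these questions has been answered since.

**Our Contributions:** We prove that the machine of [6] is globally optimal for the normalized loss, among all machines and for every $S$. We characterize all asymptotically attainable risk curves. In particular, we improve the worst-case constant from $1/4$ to $1/6$ and prove a matching lower bound. We show that deterministic machines attain no point on the boundary of this region. We then prove a local asymptotic minimax theorem for smooth functionals, which covers entropy and models with nuisance parameters.

## II. System Model

Samples $X_1,X_2,\ldots$ are drawn independently from a distribution $P$ on a finite alphabet. A machine has states $[S]$, an initial state $s_0$, a transition kernel $K$, and an estimate $e(j)\in\mathbb R$ for each state $j$. On reading $x$ in state $v$, it moves to $v'$ with probability $K(v,x,v')$. It is *deterministic* if $K$ takes values in $\{0,1\}$. We do not assume irreducibility.

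Let $M_t$ be the state at time $t$. The limiting law of the state, and the risk for estimating a functional $F$, are
$$\pi_P(j)=\lim_{n\to\infty}\frac1n\sum_{t=1}^n \Pr\{M_t=j\},\qquad r(P)=\sum_j\pi_P(j)\,(e(j)-F(P))^2 .$$

**Coin.** The alphabet is $\{0,1\}$ and $F(P)=p=P(1)$. We write $q=1-p$ and $\theta=\log(p/q)$, so that $dp=pq\,d\theta$. Let $R_S^*$ be the infimum of $\sup_p r(p)$ over $S$-state machines, and let $R_S^{\det}$ be the infimum over deterministic ones.

A *risk curve* is a function $R$ that is continuous on $[0,1]$ and positive on $(0,1)$. A sequence of machines with $S\to\infty$ *attains* $R$ if $S\,r(p)\le R(p)+o(1)$ uniformly in $p$.

**Smooth models.** Let $\mathcal M$ be an embedded $C^\infty$ submanifold of the strictly positive distributions on $[k]$. Let $F:\mathcal M\to\mathbb R$ be $C^\infty$, and fix $P_0\in\mathcal M$ with $dF\neq0$. Expectation under $P_0$ is denoted by $E_0$.

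The tangent space $\mathcal T$ consists of the scores $h=\frac{d}{dt}\log P_t|_{t=0}$ of smooth curves in $\mathcal M$ through $P_0$. As in [12], an *influence function* is a function $\psi$ with $E_0\psi=0$ and $E_0[\psi h]=dF(h)$ for all $h\in\mathcal T$. With $\operatorname{osc}h=\max h-\min h$, define
$$a=\min_\psi \tfrac12E_0|\psi|=\max\{dF(h):h\in\mathcal T,\ \operatorname{osc}h\le1\}.\tag{1}$$
The two expressions agree by the Hahn–Banach theorem, since $\frac12E_0|\cdot|$ and $\operatorname{osc}$ are dual norms on mean-zero functions.

Let $B_\delta=\{P\in\mathcal M:\operatorname{osc}\log(P/P_0)\le\delta\}$, and let $R_S^*(\delta)$ be the minimax risk over $B_\delta$.

## III. Algorithm

The machine for the coin is presented in Algorithm 1. It runs the recursion $Z\leftarrow Z+\gamma(X-Z)$ with unbiased random rounding to a grid, as in approximate counting [13].

> **Algorithm 1: Grid machine**
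>
> **Initialization:** The input is a smooth, strictly positive probability density $w$ on $[0,1]$. Set $n=S-1$, and define $z_0,\ldots,z_n$ by $\int_0^{z_j}w=j/n$. Let $\gamma$ be half of the smallest gap. Start in any state.
>
> **For** each sample $X$, in state $j$:
> - If $X=1$ and $j<n$, move to $j+1$ with probability $\gamma(1-z_j)/(z_{j+1}-z_j)$.
> - If $X=0$ and $j>0$, move to $j-1$ with probability $\gamma z_j/(z_j-z_{j-1})$.
> - Otherwise, stay at $j$.
>
> The estimate in state $j$ is $z_j$.

For $w\equiv1$, this is the machine of [6] slowed down by a factor of two, which does not change its limiting law. For general $w$, we show in Appendix A that the risk is about $pq/(S\,w(p))$ after $O(S\log S)$ samples. Thus, accuracy can be moved from one value of $p$ to another by moving states. The risk is equalized by taking $w(p)$ close to $6pq$.

The machine for general functionals must also correct for the curvature of $F$, using a small fraction of its states. It is detailed in Appendix C.

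## IV. Main Result

We state the guarantees here with a sketch of the argument. The complete proofs are in the Appendices.

**Theorem 1.** *For the coin, the following hold.*

1. *For every $S\ge2$ and every $S$-state machine,*
$$\int_0^1\frac{r(p)}{p(1-p)}\,dp\ \ge\ \frac1{S-1}.$$
*Hence the machine with $w\equiv1$ is admissible. For the loss $(e-p)^2/(pq)$, it is minimax, and Bayes under the uniform prior.*

2. *A risk curve $R$ is attained by some sequence of machines if and only if*
$$\int_0^1\frac{p(1-p)}{R(p)}\,dp\le1.\tag{2}$$

3. *The minimax risk satisfies*
$$\frac1{\big(\sqrt{6(S-1)}+3\big)^2}\ \le\ R_S^*\ \le\ \frac{1+o(1)}{6S}.$$

Part 3 also holds for the mean of an arbitrary distribution on $[0,1]$, since the machine can replace each sample $X$ by a Bernoulli$(X)$ bit.

**Theorem 2.** *If equality holds in (2), then no sequence of deterministic machines attains $R$. In particular, $\liminf_{S\to\infty} S\,R_S^{\det}>1/6$.*

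**Theorem 3.** *For a smooth model, both $\liminf_{S\to\infty} S\,R_S^*(\delta)$ and $\limsup_{S\to\infty} S\,R_S^*(\delta)$ equal $2a^2\delta+O(\delta^2)$ as $\delta\to0$, where $a$ is given by (1).*

For example, for the entropy of an unrestricted distribution near a nonuniform $P_0$,
$$a=\tfrac12E_0\big|\log P_0(X)-E_0\log P_0(X)\big|.$$

**Proof Sketch.** By the tree theorem, the limiting state is distributed as a root of a random spanning forest of the machine. For the coin, this forest has an exponential family law in $\theta$. Its sufficient statistic $N$ is the number of edges labelled $1$.

The Fisher information of the state is at most $\operatorname{Var}N=\frac{d}{d\theta}EN$. Since $0\le N\le S-1$, the information integrates to at most $S-1$ over the whole real line. A machine therefore has a fixed budget of information to distribute over the parameter values. This gives the lower bounds, and Algorithm 1 realizes any distribution of the budget.

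In a deterministic machine, the law of the forest must have entropy of order $S$. We show that this forces a constant fraction of the budget to be wasted.

We do not determine the optimal deterministic constant. Theorem 3 is local, and we do not bound the convergence time of the machine used there.

## V. Information Budget

For a strictly positive $P$, the graph of possible transitions does not depend on $P$. Let $c$ be its number of closed communicating classes. A *forest* $T$ consists of $c$ states, called roots, and one labelled edge $(v,x,v')$ with $K(v,x,v')>0$ for every other state $v$. These edges must form no cycle or self-loop. Let $\rho(T)$ be the root reached from $s_0$.

Consider a family $P_t(x)\propto e^{u_t(x)}$ with $t\in[t_0,t_1]$, where $u_t(x)$ is $C^2$ in $t$. Define a probability law on forests by
$$\mu_t(T)=e^{U_t(T)-\Phi(t)}\prod_{(v,x,v')\in T}K(v,x,v'),\qquad U_t(T)=\sum_{(v,x,v')\in T}u_t(x),\tag{3}$$
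where $\Phi$ normalizes. By the tree theorem (Appendix D), $\rho(T)$ has law $\pi_t=\pi_{P_t}$. With primes denoting derivatives in $t$, let
$$I(t)=\sum_{j:\pi_t(j)>0}\frac{\pi_t'(j)^2}{\pi_t(j)},\qquad V(t)=E_{\mu_t}\operatorname{Var}(U_t'\mid\rho).$$

For the coin, we take $t=\theta$ and $u_\theta(x)=\theta x$, so that $U'_\theta=N$. Let $\Lambda=\max_TN(T)-\min_TN(T)$.

The tree theorem underlies the lower bound in [7], and is used in [14] to bound the sensitivity of a stationary law at a single parameter value. The following lemma gives an integrated bound with no loss in the constant.

**Lemma 1.** *Every machine satisfies*
$$\int_{t_0}^{t_1}I\,dt\le(S-1)\Big[\max_xu'_{t_1}(x)-\min_xu'_{t_0}(x)+(t_1-t_0)\max_{t,x}|u_t''(x)|\Big].\tag{4}$$
*For the coin, $\Phi''=I+V$ and*
$$\int_{\mathbb R}(I+V)\,d\theta\le\Lambda\le S-1.\tag{5}$$

The next lemma converts information into risk. It follows the classical arguments for the van Trees inequality [15] and for admissibility [16]. Write $g(t)=F(P_t)$, $r(t)=r(P_t)$ and $m(t)=\sum_j\pi_t(j)e(j)$.

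**Lemma 2.** *We have $|m'|\le\sqrt{Ir}$. For every $C^1$ function $\varphi$ vanishing at $t_0$ and $t_1$,*
$$\int g'\varphi\le\Big(\int I\Big)^{1/2}\Big(\int\varphi^2r\Big)^{1/2}+\int|\varphi'|\sqrt r .\tag{6}$$
*If a sequence of machines has $S\,r(t)\le R(t)+o(1)$ uniformly on $[t_0,t_1]$, with $R$ continuous and positive, then*
$$\liminf_{S\to\infty}\frac1S\int_{t_0}^{t_1} I\ \ge\ \int_{t_0}^{t_1}\frac{(g')^2}{R}.\tag{7}$$

Finally, let $H(\theta)$ denote the Shannon entropy of $\mu_\theta$.

**Lemma 3.** *Consider deterministic machines for the coin with $S\to\infty$, and points $\theta_S\in[0,1]$. If $S-\Lambda=o(S)$ and $V(\theta_S)=o(S)$, then $H(\theta_S)=o(S)$.*

These three lemmas are proved in Appendix E.

## Appendix A: Grid Machine

**Lemma 4.** *Let $Z_t$ be the estimate of Algorithm 1 at time $t$, and let $r_t=E(Z_t-p)^2$. If $w\equiv1$, then $r_t\to pq/n$. In general, there is a constant $C$ depending only on $w$ such that, for all $p$ and $t$,*
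$$r_t\le\frac{pq}{n\,w(p)}+Cn^{-3/2}+e^{-t/(Cn)}.$$

*Proof.* Let $\Delta^+$ and $\Delta^-$ be the gaps above and below $Z_t$, with a missing gap taken to be zero. Given $Z_t=z$, the increment has mean $\gamma(p-z)$ and second moment $\gamma[p(1-z)\Delta^++qz\Delta^-]$. Thus
$$r_{t+1}=(1-2\gamma)r_t+\gamma\,E\big[p(1-Z_t)\Delta^++qZ_t\Delta^-\big].\tag{8}$$
Also $EZ_t\to p$. If $w\equiv1$, the last expectation tends to $2pq/n$, which gives the first claim.

In general, the mean value theorem gives $\Delta^\pm\le1/(nw(Z_t))+O(n^{-2})$ and $\gamma\ge1/(2n\max w)$. The function $z\mapsto(p(1-z)+qz)/(2w(z))$ is Lipschitz, uniformly in $p$, and equals $pq/w(p)$ at $z=p$. Therefore (8) gives
$$r_{t+1}\le(1-2\gamma)r_t+2\gamma\Big[\frac{pq}{nw(p)}+\frac{C_1\sqrt{r_t}}n+\frac{C_1}{n^2}\Big].$$
We use $C_1\sqrt{r_t}/n\le r_t/(2\sqrt n)+C_1^2/(2n^{3/2})$. The resulting linear recursion has a contraction factor in $[0,1-\gamma]$ and a fixed point $pq/(nw(p))+O(n^{-3/2})$. Since $r_0\le1$, the claim follows. ∎

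## Appendix B: Proof of Main Result

### A. Proof of Theorem 1

*Part 1.* The integral equals $\int_{\mathbb R}r\,d\theta$, and we may assume that it is finite. Then $r\to0$ along a sequence tending to $-\infty$ and along a sequence tending to $+\infty$. Since $|m-p|\le\sqrt r$, the function $m$ tends to $0$ and to $1$ along these sequences. Lemma 2 and (5) give
$$1\le\int_{\mathbb R}|m'|\le\int_{\mathbb R}\sqrt{Ir}\le\Big((S-1)\int_{\mathbb R}r\Big)^{1/2}.$$

By Lemma 4, the machine with $w\equiv1$ has constant normalized risk $1/(S-1)$. It is therefore Bayes and minimax.

Suppose that another machine has $r\le pq/(S-1)$ on $[0,1]$. Its risk is continuous on $(0,1)$ by (3), so the inequality just proved forces equality there. Both risks vanish at the endpoints. This proves admissibility.

*Part 2.* Suppose that $R$ is attained. We apply (7) with $g'=pq$ and let the interval increase to $\mathbb R$. This gives
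$$\liminf_{S\to\infty}\frac1S\int_{\mathbb R}I\ \ge\int_{\mathbb R}\frac{(pq)^2}{R}\,d\theta=\int_0^1\frac{pq}R\,dp.\tag{9}$$
By (5), the left side is at most $1$.

Conversely, suppose that (2) holds, and fix $\eta>0$. The function $pq/(R+\eta)$ is continuous and has integral less than $1$. It therefore lies below some smooth positive density $w$. Lemma 4 gives $S\,r\le R+\eta+o(1)$ uniformly. Letting $\eta$ decrease slowly with $S$ yields machines, one for each $S$, that attain $R$.

*Part 3.* The upper bound is Part 2 with $R\equiv1/6$. For the lower bound, apply (6) with $\varphi=pq-\eta$ on the interval where this function is nonnegative, and let $\eta\to0$. Since $\int(pq)^2d\theta=1/6$ and $\int|(pq)'|\,d\theta=1/2$,
$$\frac16\le\sqrt{\sup_pr(p)}\,\Big(\sqrt{\frac{S-1}6}+\frac12\Big).$$
Rearranging completes the proof. ∎

### B. Proof of Theorem 2

Suppose that deterministic machines attain $R$, with equality in (2). By (9) and (5),
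$$S-\Lambda=o(S),\qquad\int_{\mathbb R}V\,d\theta=o(S).$$
We can thus choose $\theta_S\in[0,1]$ with $V(\theta_S)=o(S)$. Lemma 3 gives $H(\theta_S)=o(S)$.

For a deterministic machine, the product in (3) equals $1$. Hence $H=\Phi-\theta\Phi'$ and $H'=-\theta\Phi''$. Since $H(2)\ge0$ and $\Phi''\ge I\geq 0$,
$$H(\theta_S)\ge\int_{\theta_S}^2\theta\,\Phi''\,d\theta\ge\int_1^2I\,d\theta=\Omega(S),$$
where the last step is (7) on $[1,2]$. This is a contradiction.

If $\liminf S R_S^{\det}\le1/6$, then some sequence of deterministic machines attains $R\equiv1/6$, which has just been excluded. ∎

### C. Proof of Theorem 3

By (1), there is a smooth curve $P_t$ in $\mathcal M$ whose score $h$ at $0$ satisfies $\operatorname{osc}h=1$ and $dF(h)=a$. The curve stays in $B_\delta$ for $|t|\le\delta'$, where $\delta'=\delta-O(\delta^2)$.

On this interval, $g'=a+O(\delta)$. With $u_t=\log P_t$, the bracket in (4) is $1+O(\delta)$. Applying (7) with constant $R$ gives
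$$\liminf_{S\to\infty}S\,R_S^*(\delta)\ \ge\ \frac{2\delta'(a^2-O(\delta))}{1+O(\delta)}=2a^2\delta-O(\delta^2).$$
The matching upper bound is Lemma 7 below. ∎

## Appendix C: Line Machine

Throughout this appendix, $\delta$ is fixed and small. Constants may depend on $\mathcal M$, $F$ and $P_0$.

### A. Description of the Line Machine

A *site* is a group of states with one entry and two exits, left and right. Its *log-odds* is the logarithm of the ratio of the right and left exit probabilities. A *segment* is a row of sites in which each exit leads to the entry of the neighbouring site. Its log-odds is the sum of those of its sites.

The line machine consists of single states called *nodes*, indexed by consecutive integers, with a copy of one segment between adjacent nodes. Node $j$ ignores the sample. It enters the segment on its right with probability $\tau\alpha_j$, and the segment on its left with probability $\tau\beta_j$. Such rare exits go back to [1].

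By the gambler's ruin formula, the probabilities of crossing a segment rightwards and leftwards have ratio $e^{\mathcal L(P)}$, where $\mathcal L$ is its log-odds. The chain observed on the nodes is a birth–death chain, so
$$\frac{\pi_P(j+1)}{\pi_P(j)}=\frac{\alpha_j}{\beta_{j+1}}\,e^{\mathcal L(P)}.\tag{10}$$
The expected duration of a visit to a segment is bounded on $B_\delta$ and does not depend on $\tau$. Hence the mass outside the nodes tends to zero uniformly as $\tau\to0$.

### B. Analysis of the Line Machine

We need a segment whose log-odds is nearly an affine function of $F$. The following form of Laplace's method is proved in Appendix E.

**Lemma 5.** *Let $\kappa\ge1$, and let $f\in C^3(\mathbb R)$ satisfy $\kappa\le f''\le3\kappa$ and $|f'''|\le\kappa$. There are weights $\nu_j>0$ such that, for every $t$ and every $J\subseteq\mathbb Z$ containing all integers within $\kappa^{2/3}$ of $f'(t)$,*
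$$\sum_{j\in J}\nu_je^{jt}=e^{f(t)}\big(1+O(\kappa^{-1/2})\big).$$
*The implied constant is absolute.*

**Lemma 6.** *For large integers $\lambda$, there is a segment with at most $(1+C\delta+o(1))\lambda$ states such that, uniformly on $B_\delta$,*
$$\mathcal L(P)=\frac\lambda aF(P)+\mathrm{const}+O(\lambda^{-1/5}).$$

*Proof.* Let $\psi$ attain the minimum in (1). Extend $F$ smoothly to a neighbourhood of $P_0$ in the simplex, so that its influence function at $P_0$ is $\psi$. This is possible because two influence functions differ by a vector annihilating $\mathcal T$, and such a vector is the differential of a smooth function vanishing on $\mathcal M$ near $P_0$.

*Linear part.* A *simple site* is one state. On reading $x$, it exits right with probability $\psi_+(x)/\|\psi\|_\infty$, exits left with probability $\psi_-(x)/\|\psi\|_\infty$, and otherwise stays. We use $\lambda$ simple sites. It remains to supply log-odds $\lambda G$, up to a constant, where
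$$G=\frac Fa-\log\frac{E_P\psi_+}{E_P\psi_-}.$$
Since $E_0\psi_+=E_0\psi_-=a$, both terms have derivative $E_0[\psi h]/a$ along any score $h$. Thus the gradient of $G$ vanishes at $P_0$.

*Decomposition of $G$.* Use the coordinates
$$y_i=\log\frac{P(i)P_0(k)}{P(k)P_0(i)},\qquad i<k,$$
which satisfy $|y_i|\le\delta$ on $B_\delta$. Multiply $G$ by a fixed smooth cutoff equal to $1$ near $0$, and extend it periodically. Then
$$G(y)=\sum_{\omega\in\mathbb Z^{k-1}}d_\omega\cos(\omega\cdot y+\phi_\omega),$$
where $d_\omega\ge0$ decays faster than any power of $|\omega|=\|\omega\|_1$. Let $h_\omega(t)=\cos(t+\phi_\omega)-\cos\phi_\omega+t\sin\phi_\omega$. Since $\nabla G(0)=0$,
$$G(y)-G(0)=\sum_\omega d_\omega h_\omega(\omega\cdot y).$$
We keep the frequencies with $0<|\omega|\le\lambda^{1/(20k)}$. There are $O(\lambda^{1/20})$ of them, and the others contribute $O(\lambda^{-1})$ to $\lambda(G-G(0))$.

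For each kept frequency, define
$$\kappa=\lambda d_\omega+\lambda^{1/2},\qquad f_1(t)=\kappa t^2+\lambda d_\omega h_\omega(t),\qquad f_2(t)=\kappa t^2.$$
Both functions satisfy the hypotheses of Lemma 5, and $|f_i'(\omega\cdot y)|\le3\kappa\delta|\omega|$ on $B_\delta$. Let $n_\omega=\lceil3\kappa\delta|\omega|+\kappa^{2/3}\rceil$. Let $Q_1,Q_2$ be the sums in Lemma 5 over $|j|\le n_\omega$, evaluated at $t=\omega\cdot y$. Then
$$\log(Q_1/Q_2)=\lambda d_\omega h_\omega(\omega\cdot y)+O(\lambda^{-1/4}).$$
The errors sum to $O(\lambda^{-1/5})$.

*Realization of $Q_1/Q_2$.* We use rejection sampling, as in the simulation of rational functions by automata [17]. There are two words $\mathbf x,\mathbf x'$ of length $|\omega|$ such that $e^{\omega\cdot y}$ is a constant multiple of $P(\mathbf x)/P(\mathbf x')$. After multiplication by a common factor, each $Q_i$ takes the form
$$\sum_{j=0}^{2n_\omega}\nu'_j\,P(\mathbf x)^jP(\mathbf x')^{2n_\omega-j},\qquad\nu_j'>0.$$

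A test draws $j$ with probability proportional to $\nu_j'$, and succeeds if the next samples spell $j$ copies of $\mathbf x$ followed by $2n_\omega-j$ copies of $\mathbf x'$. It does not store $j$. Before each word, it decides whether to switch to $\mathbf x'$, using the conditional law of $j$. It therefore stores only its position and one bit, and needs $O(n_\omega|\omega|)$ states.

The site chooses one of the two tests by a fair coin. It exits right if the first succeeds, exits left if the second succeeds, and restarts after a failure. Its log-odds is $\log(Q_1/Q_2)$ plus a constant.

The total size of these sites is at most a constant times
$$\sum_\omega\big(\kappa\delta|\omega|^2+\kappa^{2/3}|\omega|\big)\le\delta\lambda\sum_\omega d_\omega|\omega|^2+o(\lambda).$$
Adding the $\lambda$ simple sites completes the proof. ∎

**Lemma 7.** $\limsup_{S\to\infty}S\,R_S^*(\delta)\le2a^2\delta+O(\delta^2)$.

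*Proof.* On $B_\delta$,
$$|F(P)-F(P_0)|\le|E_0[\psi\log(P/P_0)]|+O(\delta^2)\le a\delta+O(\delta^2).$$
Hence the values of $F$ lie in an interval of length $\ell=2a\delta+O(\delta^2)$.

Let $\sigma\to0$, and set $\lambda=\lceil\sigma^{-9/10}\rceil$ and $\Delta=\lambda\sigma^2/a$. Use a node $j$, with estimate $j\Delta$, whenever $j\Delta$ is within $\sqrt\sigma$ of this interval. All other states have estimate $F(P_0)$.

By (10) and Lemma 6, we can choose the constants $\alpha_j,\beta_j$ so that, on the nodes,
$$\pi_P(j)\propto\exp\Big(-\frac{(j\Delta-\tilde F(P))^2}{2\sigma^2}\Big),\qquad\tilde F=F+O(\lambda^{-6/5}).$$
Both $\Delta$ and $\lambda^{-6/5}$ are $o(\sigma)$. Approximating the sums by Gaussian integrals, and taking $\tau$ small enough, gives $r(P)=(1+o(1))\sigma^2$ uniformly on $B_\delta$.

The number of states is at most
$$\frac{\ell+o(1)}\Delta\,(1+C\delta+o(1))\lambda=\frac{a\ell(1+C\delta)+o(1)}{\sigma^2}.$$
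Choosing $\sigma$ according to $S$ proves the claim. ∎

## Appendix D: Preliminaries on the Markov Chain Tree Theorem

We use the following result of [7], [18].

*Consider a Markov chain on $S$ states with $c$ closed communicating classes. Consider the acyclic sets of $S-c$ transitions in which every state has at most one outgoing transition. Weight each set by the product of its transition probabilities. Then the Cesàro limit of the probability of being at $j$, starting from $i$, is the fraction of the total weight carried by the sets in which the path from $i$ ends at $j$.*

In our setting, the transition probabilities are $\sum_xK(v,x,v')P_t(x)$. Expanding their products gives the labelled forests of Section V. All forests have $S-c$ edges, so the normalizing factor of $P_t$ cancels. Thus $\rho(T)$ has law $\pi_t$ under (3).

## Appendix E: Proof of Lemmas

*Proof of Lemma 1.* Differentiating (3) gives $\Phi'=EU_t'$ and
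$$(\log\pi_t(j))'=E[U_t'\mid\rho=j]-EU_t'.$$
Therefore $I=\operatorname{Var}E[U_t'\mid\rho]$. By the law of total variance,
$$\Phi''=\operatorname{Var}U_t'+EU_t''=I+V+EU_t''.$$
It follows that
$$\int_{t_0}^{t_1}(I+V)=\Phi'(t_1)-\Phi'(t_0)-\int_{t_0}^{t_1} EU_t''.$$
Each forest has $S-c$ edges, so the right side is at most $S-c$ times the bracket in (4). The bracket is nonnegative and $c\ge1$, which proves (4).

For the coin, $U''_\theta=0$, and $\Phi'=EN$ lies between $\min N$ and $\max N$. This proves (5). ∎

*Proof of Lemma 2.* Since $\sum_j\pi_t'(j)=0$, we have $m'=\sum_j\pi_t'(j)(e(j)-g)$. The Cauchy–Schwarz inequality gives $|m'|\le\sqrt{Ir}$. Integration by parts gives
$$\int g'\varphi=\int m'\varphi+\int(m-g)\varphi'.$$
Applying Cauchy–Schwarz to the first term and $|m-g|\le\sqrt r$ to the second proves (6).

For (7), fix a nonzero $\varphi$. The last term of (6) tends to zero as $S\to\infty$. Using both $\varphi$ and $-\varphi$, we obtain
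$$\liminf_{S\to\infty}\frac1S\int I\ge\frac{(\int g'\varphi)^2}{\int\varphi^2R}.$$
Letting $\varphi$ tend to $g'/R$ in $L^2$ proves (7). ∎

*Proof of Lemma 3.* All expectations are under $\mu_{\theta_S}$. Each state has two successors, one for each label. In a forest, the *parent* of a non-root is the successor that it uses. Every state is counted among its own descendants.

A *leaf* is a non-root with no children. A *twin* is a non-root whose two successors coincide. Let $L$ and $W$ be the numbers of leaves and twins.

*Step 1: There are few roots and self-loops.* Let $b$ be the number of states with a self-loop. Such a state has the same label in all forests in which it is not a root. For two forests $T,T'$, it can therefore contribute positively to $N(T)-N(T')$ only if it is a root of $T'$. Thus $\Lambda\le S-b+c$. We also have $\Lambda\le S-c$. Hence $b$ and $c$ are $o(S)$.

*Step 2: There are few leaves and twins.* Fix a set $A$ of states, and let $A'$ consist of the states of $A\setminus\{s_0\}$ whose successors both lie outside $A$. Let $Y$ be the set of leaves and twins in $A'$.

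Suppose that we change the labels on $Y$ arbitrarily. No state of $A'$ gains or loses a child, so $Y$ is unchanged. Relabelling a twin does not change its parent. A leaf in $Y$ lies neither on a cycle nor on the path from $s_0$. The result is therefore a forest with the same roots and the same $\rho$.

Now condition on the roots, on $Y$, and on the labels outside $Y$. This determines $\rho$, and leaves the labels on $Y$ independent Bernoulli$(p)$. Thus $V\ge pq\,E|Y|$.

If $A$ is a uniformly random subset, every state other than $s_0$ without a self-loop lies in $A'$ with probability at least $1/8$. Averaging over $A$ gives
$$V\ge\frac{pq}8\big(E\max(L,W)-b-1\big).$$
Since $\theta_S\in[0,1]$, both $EL$ and $EW$ are $o(S)$.

*Step 3: There are few movable states.* Call a non-root $v$ *movable* if changing its label gives a forest. Equivalently, its other successor is not one of its descendants. Fix an integer $D$, and let $v'$ denote the parent of a movable $v$. At least one of the following holds.

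1. The state $v$ is a twin. There are at most $W$ such states.

2. The parent $v'$ has at least two children. Summing the number of children minus one over all parents gives at most $L$. Hence there are at most $2L$ such states $v$.

3. The state $v$ is an only child, and $v'$ is a root or has in-degree greater than $D$ in the machine. There are at most $c+2S/D$ such states.

4. The state $v$ is an only child and not a twin, and $v'$ is a non-root of in-degree at most $D$. Changing the label of $v$ gives a forest $T'$ in which $v'$ is a leaf. The map $(T,v)\mapsto(T',v)$ is injective, each $T'$ arises with at most $D\,L(T')$ states $v$, and $\mu_{\theta_S}(T)\le 3\mu_{\theta_S}(T')$. The expected number of such states is thus at most $3D\,EL$.

The expected number of movable states is at most $2S/D+o(S)$ for every fixed $D$. It is therefore $o(S)$.

*Step 4: The movable states determine the forest.* Encode $T$ by a string of length $S$. The symbol of a state is "root" if it is a root, its label if it is movable, and blank otherwise.

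Suppose that $T\ne T'$ have the same string. Every state at which their labels differ is then immovable in $T$. Take such a state $v$, and consider the set of its descendants in $T$. This set contains no root.

If a member of the set has the same label in both forests, then it is not $v$, and its parent is in the set. If it has different labels, then its parent in $T'$ is one of its descendants in $T$, and is again in the set. Hence $T'$ has a cycle, which is a contradiction. The encoding is thus injective.

By Steps 1 and 3, the expected fraction $\xi$ of non-blank symbols tends to zero. Subadditivity and concavity of entropy give
$$H(\theta_S)\le S\big(-\xi\log\xi-(1-\xi)\log(1-\xi)+\xi\log3\big)=o(S).\qquad∎$$

*Proof of Lemma 5.* Let $s_j$ solve $f'(s_j)=j$, and set
$$\nu_j=(2\pi f''(s_j))^{-1/2}e^{f(s_j)-js_j}.$$
Fix $t$, and let $v=f''(t)$. For real $u$, let $s(u)$ solve $f'(s(u))=f'(t)+u$, and define
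$$B(u)=f(t)-f(s(u))-f'(s(u))(t-s(u)).$$
With $u=j-f'(t)$, we have
$$\nu_je^{jt-f(t)}=(2\pi f''(s(u)))^{-1/2}e^{-B(u)}.\tag{11}$$

Differentiation gives $B(0)=B'(0)=0$ and $B''(u)=1/f''(s(u))$. Also $|s(u)-t|\le|u|/\kappa$, so $|f''(s(u))-v|\le|u|$. Thus
$$B(u)=\frac{u^2}{2v}+O\Big(\frac{|u|^3}{\kappa^2}\Big),\qquad B(u)\ge\frac{u^2}{6\kappa}.$$

For $|u|\le\kappa^{2/3}$, the expression (11) is the $\mathcal N(0,v)$ density at $u$ times $1+O(|u|/\kappa+|u|^3/\kappa^2)$. This density sums to $1+O(\kappa^{-1/2})$ over any translate of $\mathbb Z$, and the error terms sum to $O(\kappa^{-1/2})$. The terms with $|u|>\kappa^{2/3}$ contribute $O(\kappa^{-1/2})$, both to the Gaussian sum and, by the lower bound on $B$, to the sum of (11). ∎
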